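\documentclass[11pt,pra,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{task}{Task}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MUB}{\mathcal{E}_{\mathrm{MUB}}}
\newcommand{\Ho}{\mathsf{H}_0}
\newcommand{\bk}[1]{\langle #1\rangle}

\begin{document}

\title{Near-Minimal Shadow Estimation: the Optimal Variance\\ and a Gap between Clifford and Non-Clifford Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shadow estimation of $n$ qubits requires at least $d+1$ measurement circuits, where $d=2^n$. Mutually unbiased bases (MUB) reach this number, but their worst-case variance is of order $d$ times that of the full Clifford measurement. We determine how this penalty decays as circuits are added. We consider unbiased single-shot estimators that may be optimized for each observable, while the measurement stays fixed. With $m\ge d+1$ circuits, the optimal worst-case variance per unit squared Hilbert--Schmidt norm is $\Theta(m/(m-d))$. For $m\approx(1+\varepsilon)d$ with $1/n\le\varepsilon\le1$, the optimum $\Theta(1/\varepsilon)$ is attained by adding random circuits of depth $O(n)$ to the MUB. Clifford circuits cannot attain it: for fixed $\varepsilon>0$, every Clifford ensemble with at most $(2-\varepsilon)d$ circuits has worst-case variance $\Omega(\min\{d,\,nd/(m-d)\})$. A Clifford ensemble with bounded variance must therefore be at least $2-o(1)$ times as large as the minimal one. The constructions are probabilistic, and the post-processing is a convex program of size polynomial in $d$.
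\end{abstract}

\maketitle

\section{Introduction}

Shadow estimation predicts many properties of a quantum state from one set of randomized measurements \cite{HKP}. With uniformly random Clifford circuits, an observable with traceless part $O_0$ is estimated with variance at most $3\tr(O_0^2)$, whatever the state and the qubit number $n$. The Clifford group, however, has $2^{\Theta(n^2)}$ elements. Zhang, Liu and Zhou \cite{ZLZ} showed that $d+1$ Clifford circuits, with $d=2^n$, already reproduce its measurement channel; see also Ref.~\cite{WC}. Their minimal Clifford measurement (MCM) consists of mutually unbiased bases (MUB). They also identified its drawback: the variance can be of order $d\,\tr(O_0^2)$. This raises the question of how many circuits must be added to recover the lost factor.

The remedies in the literature use much larger ensembles. Yang, Chen and Zhu \cite{YCZ} proved that $\Theta(d^2)$ bases are necessary and sufficient when one inverts the measurement channel. Yang and Zhu \cite{YZ} gave a Clifford protocol with $2(d^2-1)$ shallow circuits and a different fixed reconstruction. An overcomplete measurement, though, admits many unbiased estimators, and one may choose the best for each observable \cite{DP,Inn,Fis,CMD}. This freedom can be substantial. Aubrun and Lancien \cite{AL} sparsified the uniform POVM to $O(d^2)$ outcomes while preserving its distinguishability norm, in the spirit of Kashin's theorem \cite{Kas,GG}. Their measurement is built from independent random vectors rather than bases or efficient circuits, and it is not close to the minimal size.

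In this work we study ensembles that are only slightly larger than the MCM. We first find the optimal variance, up to universal constants, for every number $m\ge d+1$ of bases. It equals $\Theta(m/(m-d))$, so $k$ additional bases divide the MCM variance by about $k$ (Sec.~\ref{sec:opt}). We then show that circuits of depth $O(n)$ attain this optimum when the relative overhead is at least $1/n$. In particular, $(1+\varepsilon)2^n$ such circuits match the worst-case guarantee of the full Clifford group up to a factor $O(1/\varepsilon)$ (Sec.~\ref{sec:eff}). Finally, we prove that non-Clifford circuits are essential here. Any Clifford ensemble whose size is bounded away from $2\cdot2^n$ from below has variance $\Omega(n)$, for all sampling probabilities and all unbiased estimators (Sec.~\ref{sec:cl}).

\section{Preliminaries for shadow estimation with optimized post-processing}

An ensemble $\cE$ is a list of $m$ unitaries $U$ on $\mathbb C^d$ with probabilities $p_U>0$. One samples $U$, applies it to the unknown state $\rho$, and measures in the computational basis to obtain $b$. We write
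\begin{equation}
\Phi_{U,b}=U^\dagger|b\rangle\langle b|U,\qquad \bk{A}_{U,b}=\tr(A\Phi_{U,b}),\qquad \Delta_UA=\sum_b\bk{A}_{U,b}\Phi_{U,b}.
\end{equation}
Let $\Ho$ be the real space of traceless Hermitian matrices, with $(X,Y)=\tr(XY)$ and Hilbert--Schmidt norm $\|X\|$. Operator and trace norms are denoted by $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Each $\Delta_U$ is an orthogonal projector on $\Ho$. For prime-power $d$ there is a complete set $\MUB$ of $d+1$ MUB \cite{WF}, and $\sum_{U\in\MUB}\Delta_U$ is the identity on $\Ho$.

An unbiased estimator of $O$ is a real function $f$ with $\sum_{U,b}p_Uf(U,b)\Phi_{U,b}=O$. We define the \emph{variance factor}
\begin{equation}
V(\cE)=\sup_O\ \inf_f\ \max_\rho\ \frac{\Var_\rho(f)}{\tr(O_0^2)},
\end{equation}
which is infinite if $\cE$ is not tomographically complete. The estimator depends on $O$ but not on $\rho$, and the ensemble depends on neither. By the median of means \cite{HKP}, $N$ observables with $\tr(O_0^2)\le B$ are then estimated to error $\xi$, with failure probability $\delta$, from a single set of $O(VB\xi^{-2}\log(N/\delta))$ snapshots.

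For a full-rank state $\sigma$, define the Fisher information operators on $\Ho$ by
\begin{equation}
(X,F_{\sigma,U}X)=\sum_b\frac{\bk{X}_{U,b}^2}{\bk{\sigma}_{U,b}},\qquad F_\sigma=\sum_Up_UF_{\sigma,U}.
\end{equation}
For unbiased $f$ and $X\in\Ho$ one has $(O_0,X)=\sum_{U,b}p_U(f-\E_\sigma f)\bk{X}_{U,b}$. The Cauchy--Schwarz inequality gives the Cram\'er--Rao bound
\begin{equation}\label{eq:CR}
(O_0,X)^2\le \Var_\sigma(f)\,(X,F_\sigma X).
\end{equation}
This bound characterizes the variance factor. The following lemma is a form of the usual optimal-dual and minimax arguments \cite{DP,CMD}; a proof is included in Appendix~\ref{ap:tools}.

\begin{lemma}\label{lem:dual}
$1/V(\cE)=\inf_\sigma\lambda_{\min}(F_\sigma)$, where the infimum is over full-rank states.
\end{lemma}

Throughout, $c$ and $C$, with or without subscripts, are positive universal constants.

\section{Optimal variance near the minimal ensemble}\label{sec:opt}

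The task of Ref.~\cite{ZLZ} fixes the measurement channel and minimizes the size of the ensemble. Here we fix the size and minimize the variance.

\begin{task}\label{task}
Given $m\ge d+1$, determine $V_d(m)=\inf\{V(\cE):|\cE|\le m\}$.
\end{task}

\begin{theorem}\label{th:opt}
For every prime power $d$ and every $m\ge d+1$,
\begin{equation}
\frac1{384}\,\frac{m}{m-d}\ \le\ V_d(m)\ \le\ C\,\frac{m}{m-d}.
\end{equation}
The lower bound holds in every dimension $d\ge2$, even if $O$ is restricted to pure-state projectors.
\end{theorem}

\begin{proof}[Proof of the lower bound]
Since $m/(m-d)$ decreases with $m$, we may take a tomographically complete ensemble with exactly $m=d+1+k$ elements. If $k>m/8$, the claimed bound is below $1/48$. It then follows from $\E_\rho f^2\ge\tr(\rho O^2)$, applied to a pure projector $O$ and a state with $\tr(\rho O)=1/2$. So let $k\le m/8$.

Let $\mathsf Y$ be the space of real arrays $y_{U,b}$ with $\sum_by_{U,b}=0$ for every $U$. The map $JX=(\sqrt{p_U}\bk{X}_{U,b})$ embeds $\Ho$ in $\mathsf Y$ with codimension $m(d-1)-(d^2-1)=k(d-1)$. Let $Q$ be the projector onto the orthogonal complement of $J\Ho$ in $\mathsf Y$. Its diagonal entries $q_{U,b}$ have average at most $k/m$. By Markov's inequality, some pair $(U,b)$ has
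\begin{equation}
p_U\le 3/m,\qquad q:=q_{U,b}\le 2k/m\le1/4 .
\end{equation}
Let $e$ be the projection onto $\mathsf Y$ of the standard unit vector at $(U,b)$, so that $\|Qe\|^2=q$. Choose $X$ with $JX=e-Qe$. Then
\begin{equation}
\sqrt{p_U}\bk{X}_{U,b}=1-1/d-q\ge1/4.
\end{equation}
Take $O=\Phi_{U,b}$ and $\sigma=(O+\id/d)/2$. We have $\bk\sigma_{U,b}\ge1/2$, and $\bk\sigma\ge1/(2d)$ at all other outcomes. Hence
\begin{equation}
(X,F_\sigma X)\le2\sum\frac{e^2}{\bk\sigma}+2\sum\frac{(Qe)^2}{\bk\sigma}\le8+4dq\le8(k+1).
\end{equation}
Equation~\eqref{eq:CR} now gives $\Var_\sigma(f)\ge m/[384(k+1)]$.
\end{proof}

For the upper bound we keep the MUB and add a fixed list of random unitaries.

\begin{definition}
Let $\nu$ be a distribution of unitaries and $1\le k\le d$. The \emph{augmented ensemble} $\cE_{\nu,k}$ consists of $\MUB$, each element used with probability $1/(2d+2)$, and of $k$ independent samples $U_1,\dots,U_k$ from $\nu$, each used with probability $1/(2k)$. The samples are drawn once and serve all states and observables.
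\end{definition}

The MUB enter through the next lemma. Their variance can be large in some directions, but it is bounded on average over directions, for every state.

\begin{lemma}\label{lem:mub}
For every full-rank $\sigma$, the operator $G_0=\frac1{d+1}\sum_{U\in\MUB}F_{\sigma,U}$ satisfies $G_0\succeq1/(d+1)$ and $\tr G_0^{-1}\le(d+1)^2$.
\end{lemma}

Lemma~\ref{lem:dual} requires control of all states at once, and a net of the state space would be too large for a union bound. The following lemma reduces the problem to one fixed state at a much smaller cost. It uses a Gaussian change of measure of the PAC-Bayesian type \cite{Oli}.

\begin{lemma}\label{lem:all}
Let $\cE$ be a random ensemble such that $\Pr[\lambda_{\min}(F_\sigma)<\eta]\le\delta$ for each fixed full-rank $\sigma$. Then, for every $T\ge1$,
\begin{equation}
\Pr[V(\cE)>80T/\eta]\le4e^{4d/T}\delta .
\end{equation}
\end{lemma}

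\begin{prop}\label{pr:haar}
Let $\nu$ be the Haar measure. For each fixed full-rank $\sigma$, the ensemble $\cE_{\nu,k}$ satisfies $F_\sigma\succeq ck/d$ except with probability $3e^{-ckd}$.
\end{prop}

The two lemmas are proved in Appendix~\ref{ap:tools} and the proposition in Appendix~\ref{ap:haar}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:opt}]
Put $k=\min\{m-d-1,d\}$. If $k$ exceeds a suitable universal constant, then $12e^{4d-ckd}<1$. Proposition~\ref{pr:haar} and Lemma~\ref{lem:all} with $T=1$ then give an ensemble with $V=O(d/k)$. Otherwise the MUB alone suffice, since they have $V\le d+1$ by Lemmas~\ref{lem:dual} and \ref{lem:mub}.
\end{proof}

Theorem~\ref{th:opt} is consistent with the $\Omega(d^2)$ bound of Ref.~\cite{YCZ}. That bound concerns estimators of the form $\tr(O\hat\rho)$, whereas the optimal $f$ need not be linear in $O$.

\section{Efficient circuits with optimal variance}\label{sec:eff}

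Haar-random unitaries need exponentially many gates, and Proposition~\ref{pr:haar} relies on their very strong concentration. We now replace them by a design of constant order. We call $\nu$ an $\epsilon$-approximate unitary $8$-design if its $8$-fold twirling channel is within $\epsilon$ of the Haar one in diamond norm.

\begin{theorem}\label{th:eff}
Let $d=2^n$ with $n$ above a universal constant, let $d/n\le k\le d$, and let $\nu$ be a $d^{-12}$-approximate unitary $8$-design. With probability at least $1-4e^{-d/2000}$,
\begin{equation}
V(\cE_{\nu,k})\le C\,d/k .
\end{equation}
\end{theorem}

By Theorem~\ref{th:opt}, this is optimal up to the constant. For fixed design order, parallel random nearest-neighbour circuits of depth $O(n+\log(1/\epsilon))$ form $\epsilon$-approximate designs \cite{BHH}. The MCM circuits have depth at most $n+1$ on the all-to-all architecture \cite{ZLZ}. Thus every circuit in Theorem~\ref{th:eff} can have depth $O(n)$ and use no ancillas.

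The theorem rests on the following statement about a single state.

\begin{prop}\label{pr:des}
Under the assumptions of Theorem~\ref{th:eff}, for each fixed full-rank $\sigma$ one has $F_\sigma\succeq ck/d$ except with probability $e^{-d/600}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Apply Lemma~\ref{lem:all} with $T=4000$ to Proposition~\ref{pr:des}.
\end{proof}

The proof of Proposition~\ref{pr:des} is in Appendix~\ref{ap:des}. A matrix Chernoff bound would lose a factor $\log d$, and its failure probability would be far too large for Lemma~\ref{lem:all}. We instead add the circuits one at a time and push a barrier upwards from below the spectrum. This is the method of Batson, Spielman and Srivastava \cite{BSS}, applied to random samples as in Ref.~\cite{SV} and with a higher power of the resolvent as in Ref.~\cite{LS}. To obtain the small failure probability, we run the argument under the law conditioned on failure. If failure were too likely, most steps of this law would be close enough to $\nu$ in relative entropy for the barrier to advance anyway.

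\section{Limitation of Clifford measurements}\label{sec:cl}

The Clifford group is a $3$-design, which suffices for bounded variance when the whole group is used. Near the minimal size, however, no choice of Clifford circuits can replace the added unitaries.

\begin{theorem}\label{th:cl}
Let $d=2^n\ge4$, and let $\cE$ consist of $m\ge d+1$ Clifford unitaries with arbitrary probabilities.
\begin{enumerate}
\item[(a)] If $m\le d+1+d/16$, then $\displaystyle V(\cE)\ge\frac1{96}\min\Big\{d,\ \frac{nd}{m-d}\Big\}$.
\item[(b)] If $m\le(2-\varepsilon)(d+1)$ with $0<\varepsilon\le1$, then $\displaystyle V(\cE)\ge\frac{\varepsilon n}{32\log_2(8/\varepsilon)}$.
\end{enumerate}
\end{theorem}

Identify Pauli operators, up to phase, with vectors in $\mathbb F_2^{2n}$. A Clifford unitary $U$ measures a subspace $L_U\cong\mathbb F_2^n$ of commuting Paulis: $\Delta_UP=P$ for $P\in L_U$, and $\Delta_UP=0$ otherwise \cite{ZLZ}. Call a non-identity Pauli \emph{private} if exactly one element of $\cE$ measures it. Let $A_U\subset L_U$ be the set of private Paulis of $U$.

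\begin{lemma}\label{lem:priv}
If $A_U$ contains an affine subspace with $K$ elements, then $V(\cE)\ge K/(d\,p_U)$.
\end{lemma}

\begin{proof}
Write the subspace as $P+S$ with $S$ linear. Here $P\notin S$, since the identity is not private. Let $\Pi$ project onto a joint eigenspace of $S$, and set $O=P\Pi$ and $\rho=K\Pi/d$. Then $\tr O=\tr(O\rho)=0$ and $\tr O^2=d/K$.

The Pauli expansion of $O$ lies in $P+S$, so $\Delta_{U'}O=0$ for every other $U'\in\cE$. Moreover $|\bk{O}_{U,b}|=\bk{\Pi}_{U,b}$. Multiplying the unbiasedness condition by $KO/d$ and taking the trace gives
\begin{equation}
1=\frac Kd\,p_U\sum_bf(U,b)\bk{O}_{U,b}\le p_U\sum_b|f(U,b)|\bk\rho_{U,b}\le\sqrt{p_U\,\E_\rho f^2}.
\end{equation}
Since $\E_\rho f=0$, we obtain $\Var_\rho(f)\ge1/p_U$.
\end{proof}

A small ensemble has many private Paulis, and dense sets contain affine subspaces. The next lemma, proved in Appendix~\ref{ap:aff}, is a version of Szemer\'edi's cube lemma \cite{Sze}. The same phenomenon forces a logarithmic loss in Kashin-type theorems for subsets of the Walsh system, as observed by Bourgain; see Ref.~\cite{GMPT}.

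\begin{lemma}\label{lem:aff}
Let $A\subset\mathbb F_2^n$ and $s=d-|A|$.
\begin{enumerate}
\item[(i)] If $|A|\ge\alpha d$ with $0<\alpha\le1/2$, then $A$ contains an affine subspace of size at least $n/[4\log_2(1/\alpha)]$.
\item[(ii)] If $1\le s\le d/2$, then $A$ contains an affine subspace of size at least $\min\{d/2,\ nd/(8s)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cl}]
Put $k=m-d-1$, and let $N_P$ count the elements of $\cE$ that measure $P\ne\id$. We may assume $N_P\ge1$ for all $P$, since otherwise $V=\infty$. Then $\sum_P(N_P-1)=k(d-1)$.

(a) The sum of $N_P$ over non-private Paulis is at most $2k(d-1)$. Hence an average $L_U$ contains at most $2k$ of them. By Markov's inequality, some $U$ has $p_U\le3/m$ and $|L_U\setminus A_U|\le4k+1\le d/2$, where the identity is included in the count. Lemmas~\ref{lem:priv} and \ref{lem:aff}(ii) give the claim.

(b) At least $d^2-1-k(d-1)\ge\varepsilon(d^2-1)$ Paulis are private, so the average of $|A_U|/d$ is at least $\varepsilon/4$. Therefore at least $\varepsilon m/8$ elements have $|A_U|\ge\varepsilon d/8$. One of them has $p_U\le8/(\varepsilon m)$. Lemmas~\ref{lem:priv} and \ref{lem:aff}(i) give the claim.
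\end{proof}

We add three remarks. First, by (a), adding $O(n)$ Clifford circuits to the MCM leaves the variance factor at order $d$. The same number of Haar-random bases lowers it to $O(d/n)$. Second, by (b), Clifford ensembles with $V=O(1)$ need $m\ge(2-o(1))2^n$. Third, the obstruction is not caused by unbiasedness. In Lemma~\ref{lem:priv}, the states $K(\Pi\pm O)/d$ have expectation values $\pm1$ and produce identically distributed data unless $U$ is drawn. Any processing of the snapshots therefore needs $\Omega(1/p_U)$ copies to tell them apart, which is $\Omega(d)$ for fixed $\varepsilon$. The full Clifford measurement needs only $O(d/K)$.

\section{Conclusion and Outlook}

We have solved Task~\ref{task} up to universal constants in all prime-power dimensions. The exponential variance of the MCM is unavoidable at the minimal size, but a relative overhead $\varepsilon\ge1/n$ of linear-depth circuits reduces it to the optimal $O(1/\varepsilon)$. Within the Clifford group, bounded variance requires the ensemble to double in size at least.

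Several questions remain open. First, Theorem~\ref{th:cl} is only a lower bound, and we have not shown that $(2+o(1))2^n$, or even $O(2^n)$, Clifford circuits achieve bounded variance. Second, our ensembles are random and the constants are large, so an explicit construction would be valuable. Third, the estimators come from a convex program of size polynomial in $d$. It would be useful to compute them in time polynomial in $n$ for structured observables such as stabilizer fidelities.

\appendix

\bigskip
Appendix~\ref{ap:tools} proves the three general lemmas. Appendices~\ref{ap:haar} and \ref{ap:des} treat Haar-random bases and designs, respectively. Appendix~\ref{ap:aff} proves the combinatorial lemma.

\section{From Fisher information to variance}\label{ap:tools}

\subsection{Proof of Lemma \ref{lem:dual}}

Let $\lambda$ be the infimum. Equation~\eqref{eq:CR} with $O=X$ gives $V\ge1/\lambda$.

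Conversely, let $\lambda>0$ and fix $O$. Let $\mathcal A$ be the affine space of functions that differ from an unbiased estimator of $O$ by a constant. Given $\rho$ and $0<t<1$, put $\sigma=(1-t)\rho+t\id/d$, $X=F_\sigma^{-1}O_0$ and $f=\bk X/\bk\sigma$. For every $Y\in\Ho$ we have $\sum p_Uf\bk Y=(Y,F_\sigma X)=(Y,O_0)$, so $f\in\mathcal A$. Also
\begin{equation}
(1-t)\E_\rho f^2\le\E_\sigma f^2=(O_0,F_\sigma^{-1}O_0)\le\|O_0\|^2/\lambda .
\end{equation}
Hence $\max_\rho\inf_{f\in\mathcal A}\E_\rho f^2\le\|O_0\|^2/\lambda$. The function $\E_\rho f^2$ is convex in $f$ and linear on the compact convex set of states, so Sion's minimax theorem \cite{Sion} exchanges the two operations. Finally $\Var_\rho(f)\le\E_\rho f^2$, and adding a constant does not change the variance. \qed

\subsection{Proof of Lemma \ref{lem:mub}}

We have $(Y,X)=\sum\bk Y\bk X$, where the sum is over all MUB outcomes. Together with $\bk\sigma\le1$, this gives the first claim. By Cauchy--Schwarz it also gives
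\begin{equation}
(Y,G_0^{-1}Y)=\max_X\frac{(Y,X)^2}{(X,G_0X)}\le(d+1)\sum_{U\in\MUB,\,b}\bk\sigma_{U,b}\bk Y_{U,b}^2 .
\end{equation}
Sum over an orthonormal basis of $\Ho$ and use $\sum_Y\bk Y_{U,b}^2\le1$. \qed

\subsection{Proof of Lemma \ref{lem:all}}

We use the following consequence of the data-processing inequality for the relative entropy. For every event $E$,
\begin{equation}\label{eq:KL}
D(\mu\|\pi)\ge\mu(E)\ln\frac1{\pi(E)}-\ln2 .
\end{equation}
For $g=(g_1,g_2)\in(\mathbb C^d)^2$, put $S_g=g_1g_1^\dagger+g_2g_2^\dagger+\id/d$ and $\sigma_g=S_g/\tr S_g$. Let $\pi$ be the law of two independent centred complex Gaussian vectors with covariance $T\id/d$. For a given ensemble, let $E=\{g:\lambda_{\min}(F_{\sigma_g})<\eta\}$. By hypothesis and Fubini's theorem, the mean of $\pi(E)$ over the ensemble is at most $\delta$.

Suppose $V(\cE)>80T/\eta$. By Lemma~\ref{lem:dual}, there are a full-rank $\rho$ and a unit $X$ with $(X,F_\rho X)<\eta/(80T)$. Let $\mu$ be the law of two independent centred complex Gaussian vectors with covariance $\rho+T\id/d$. If $\rho_j$ are the eigenvalues of $\rho$, then
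\begin{equation}
D(\mu\|\pi)=2\sum_j\big[d\rho_j/T-\ln(1+d\rho_j/T)\big]\le2d/T .
\end{equation}
Under $\mu$, the variable $\bk{g_1g_1^\dagger+g_2g_2^\dagger}_{U,b}$ equals $(\bk\rho_{U,b}+T/d)\Gamma$. Here $\Gamma$ is a sum of two independent standard exponential variables, so $\E\Gamma^{-1}=1$. Therefore
\begin{equation}
\E_\mu\sum_{U,b}p_U\frac{\bk X^2_{U,b}}{\bk{S_g}_{U,b}}\le(X,F_\rho X),\qquad \E_\mu\tr S_g=2T+3\le5T .
\end{equation}
With $\mu$-probability at least $1/2$, both random quantities are at most four times these bounds. Their product is $(X,F_{\sigma_g}X)$, which is then below $\eta$. Thus $\mu(E)\ge1/2$, and Eq.~\eqref{eq:KL} gives $\pi(E)\ge\frac14e^{-4d/T}$. Markov's inequality for $\pi(E)$ completes the proof. \qed

\section{Haar-random bases}\label{ap:haar}

\subsection{Facts about the Haar measure}

Give $\mathrm U(d)^k$ the metric $(\sum_i\|U_i-U_i'\|^2)^{1/2}$. Its Haar measure satisfies a logarithmic Sobolev inequality with constant $O(1/d)$ \cite{MM}. Consequently, for $L$-Lipschitz and for smooth $h$, respectively,
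\begin{equation}\label{eq:conc}
\Pr[|h-\E h|\ge t]\le2e^{-c_0dt^2/L^2},\qquad \Var h\le\frac{\E\|\nabla h\|^2}{c_0d}.
\end{equation}
For a single outcome, we use the standard moment formula
\begin{equation}\label{eq:mom}
\E\,\Phi_{U,b}^{\otimes j}=\frac{\sum_{\tau\in S_j}W_\tau}{d(d+1)\cdots(d+j-1)},
\end{equation}
where $W_\tau$ permutes the tensor factors. For a unit $X\in\Ho$ it gives
\begin{equation}\label{eq:24}
\E\bk X^2=\frac1{d(d+1)},\qquad \E\bk X^4\le\frac9{d(d+1)(d+2)(d+3)} .
\end{equation}
H\"older's inequality then yields $1/3\le\E\|\Delta_UX\|_1\le1$, as in Ref.~\cite{AE}.

\subsection{Proof of Proposition \ref{pr:haar}}

Define the seminorm $\Theta(X)=\frac1k\sum_i\|\Delta_{U_i}X\|_1$. By Cauchy--Schwarz, $(X,F_{\sigma,U}X)\ge\|\Delta_UX\|_1^2$, and so
\begin{equation}\label{eq:two}
2(X,F_\sigma X)\ge(X,G_0X)+\Theta(X)^2 .
\end{equation}
Let $a\le1/2$ be a small constant, fixed below. Let $\mathsf T$ be the span of the $r=\lfloor akd\rfloor$ leading eigenvectors of $G_0^{-1}$. Let $R$ equal $G_0^{-1}$ on $\mathsf T^\perp$ and zero on $\mathsf T$. By Lemma~\ref{lem:mub}, $\tr R\le(d+1)^2$ and $\|R\|_\infty\le4d/(ak)$.

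\emph{Lower bound on $\mathsf T$.} For a unit $X$, the function $\Theta(X)$ of $(U_i)$ is $2/\sqrt k$-Lipschitz, because $\|UXU^\dagger-U'XU'^\dagger\|_1\le2\|U-U'\|$. By Eq.~\eqref{eq:conc}, $1/4\le\Theta(X)\le2$ except with probability $2e^{-c_1kd}$. The unit sphere of $\mathsf T$ has a $1/20$-net of size at most $41^r$. Choose $a$ with $a\ln41\le c_1/2$. Except with probability $2e^{-c_1kd/2}$, the bounds then hold on the entire net. In that case the maximum of $\Theta$ on the sphere is at most $2/0.95$, and hence
\begin{equation}\label{eq:T1}
\Theta(X)\ge\|X\|/8\qquad(X\in\mathsf T).
\end{equation}

\emph{Upper bound on $\mathsf T^\perp$.} For diagonal sign matrices $s=(s_1,\dots,s_k)$, let $Z_s$ be the traceless part of $\frac1k\sum_iU_i^\dagger s_iU_i$. For $X\in\mathsf T^\perp$,
\begin{equation}
\Theta(X)=\max_s(Z_s,X)\le\max_s\|R^{1/2}Z_s\|\,(X,G_0X)^{1/2}.
\end{equation}
For fixed $s$, the summands of $Z_s$ are independent, centred and isotropic in $\Ho$. Thus
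\begin{equation}
\E\|R^{1/2}Z_s\|^2\le\frac{d\,\tr R}{k(d^2-1)}\le\frac{3d}k .
\end{equation}
The function $\|R^{1/2}Z_s\|$ is $2\sqrt{\|R\|_\infty/k}$-Lipschitz. Apply Eq.~\eqref{eq:conc} with $t$ a large multiple of $\sqrt{d/k}$, and take a union bound over the $2^{kd}$ choices of $s$. Except with probability $e^{-kd}$,
\begin{equation}\label{eq:T2}
\Theta(X)\le C_1\sqrt{d/k}\,(X,G_0X)^{1/2}\qquad(X\in\mathsf T^\perp).
\end{equation}

Now split any $X$ as $X_1+X_2\in\mathsf T\oplus\mathsf T^\perp$. We have $(X_2,G_0X_2)\le(X,G_0X)$ and $\|X_2\|^2\le\|R\|_\infty(X,G_0X)$. By Eqs.~\eqref{eq:T1} and \eqref{eq:T2},
\begin{equation}
\|X\|\le8\Theta(X)+8\Theta(X_2)+\|X_2\|\le8\Theta(X)+C_2\sqrt{d/k}\,(X,G_0X)^{1/2}.
\end{equation}
Together with Eq.~\eqref{eq:two} and $k\le d$, this proves the proposition. \qed

\section{Bases drawn from a design}\label{ap:des}

In this appendix $\sigma$ is fixed, $\nu$ is as in Theorem~\ref{th:eff}, and $n$ is sufficiently large. Call a positive definite operator $R$ on $\Ho$ \emph{admissible} if $\tr R\le20d^2$ and $\|R\|_\infty\le d^{4/5}$.

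\subsection{A typical basis}

\begin{lemma}\label{lem:typ}
Let $R$ be admissible and let $X\in\Ho$ be a unit vector. With $\nu$-probability at least $1-d^{-1/10}$,
\begin{equation}
h_0:=\|\Delta_UX\|^2\ge\frac1{2d},\quad h_1:=(\Delta_UX,R\Delta_UX)\le\frac{600}d,\quad h_2:=d\tr[\sigma(\Delta_UX)^2]\le\frac4d .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Haar means.} By Eq.~\eqref{eq:mom}, $\E h_0=1/(d+1)$ and $\E h_2\le3/d$. For $h_1$, let $Y\in\Ho$ be a unit vector. Write $x_b,y_b,z_b$ for the values $\bk\cdot_{U,b}$ of $X$, $Y$ and $XY+YX$. Given the first basis vector, the second is uniform in its orthogonal complement, so
\begin{equation}
\E[x_2y_2\mid\Phi_{U,1}]=\frac{(X,Y)-z_1+2x_1y_1}{d(d-1)} .
\end{equation}
Since $(Y,\Delta_UX)=\sum_bx_by_b$, it follows that
\begin{equation}
\E(Y,\Delta_UX)^2=\frac{(X,Y)^2}{d(d+1)}+(d+2)\E x_1^2y_1^2-\E x_1y_1z_1\le\frac{(X,Y)^2}{d^2}+\frac{27}{d^3}.
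\end{equation}
Here we used $\E x_1^2y_1^2\le9/d^4$ and $\E z_1^2\le8/d^2$. Summing over the spectral decomposition $(r_j,Y_j)$ of $R$ gives $\E h_1\le541/d$.

\emph{Haar variances.} Let $\zeta\le1$ be the maximum of $|\bk A_{U,b}|$ over all $b$ and all $A\in\{X,X^2,\sigma\}$. These matrices satisfy $|\tr A^l|\le1$ for every $l\ge1$, so $\E\bk A^j\le j!/d^j$ for even $j$. Taking $j=240$ shows that $\zeta\le d^{-0.95}$ except with probability $O(d^{-11})$.

Move the basis in the direction $\dot\Phi_{U,b}=i[H,\Phi_{U,b}]$, with $H$ Hermitian and $\|H\|=1$. The derivative of $\Delta_UX$ is
\begin{equation}
\sum_b\bk{i[X,H]}_{U,b}\Phi_{U,b}+i[H,\Delta_UX].
\end{equation}
Each term has norm at most $2\sqrt\zeta$; for the first, use $|\bk{[X,H]}|^2\le4\bk{X^2}\bk{H^2}$. Hence $\|\nabla h_1\|^2\le64\zeta\|R\|_\infty h_1$. The function $h_0$ is the case $R=1$.

Next, the derivative of $h_2=d\sum_b\bk\sigma_{U,b}x_b^2$ is
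\begin{equation}
d\tr\big(i\sigma[H,(\Delta_UX)^2]\big)+2d\tr\big(iX[H,(\Delta_U\sigma)(\Delta_UX)]\big),
\end{equation}
so $\|\nabla h_2\|\le6d\zeta^2$. All three gradients are $O(d)$ everywhere, so the exceptional event for $\zeta$ contributes negligibly. Equation~\eqref{eq:conc} gives $\Var h_i=O(d^{-2.15})$ for $i=0,1,2$.

\emph{Passing to $\nu$.} Each $h_i$ has the form $\tr[\Lambda\,U^{\otimes4}BU^{\dagger\otimes4}]$, with $\Lambda$ a projector and $\|B\|_1\le20d^4$. For example, $h_1$ has $B=\sum_jr_j(X\otimes Y_j)^{\otimes2}$. Thus the first two moments of $h_i$ under $\nu$ are within $O(d^{-4})$ of their Haar values. Each threshold in the lemma lies at distance $\Omega(1/d)$ from the Haar mean. Chebyshev's inequality bounds the failure probability by $O(d^{-0.15})\le d^{-1/10}$.
\end{proof}

\subsection{Adding one basis}

Set $\kappa=(\ln d)/40$ and $\gamma=1/5000$.

\begin{lemma}\label{lem:step}
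Let $R$ be admissible and $R_U=(R^{-1}+F_{\sigma,U}/d)^{-1}$. If a distribution $\mu$ satisfies $D(\mu\|\nu)\le\kappa$, then
\begin{equation}
\E_{U\sim\mu}R_U\preceq R-\frac\gamma dR^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $W\in\Ho$ is diagonal in the basis of $U$, then $2(W,Z)\le d\tr(\sigma W^2)+(Z,F_{\sigma,U}Z)/d$ for all $Z\in\Ho$. Insert this in $(Y,R_UY)=\max_Z[2(Y,Z)-(Z,R_U^{-1}Z)]$ to obtain
\begin{equation}
(Y,R_UY)\le(Y-W,R(Y-W))+d\tr(\sigma W^2).
\end{equation}
Normalize $Y$ so that $X=RY$ is a unit vector, and take $W=\theta\Delta_UX$ with $\theta=1/1208$. On the event of Lemma~\ref{lem:typ},
\begin{equation}
(Y,(R-R_U)Y)\ge2\theta h_0-\theta^2(h_1+h_2)\ge\frac1{2416\,d}.
\end{equation}
By Eq.~\eqref{eq:KL}, the complementary event has $\mu$-probability at most $10(\kappa+\ln2)/\ln d\le1/2$. On that event the left side is still nonnegative, because $R_U\preceq R$. Since $(Y,R^2Y)=1$, the claim follows.
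\end{proof}

\subsection{Proof of Proposition \ref{pr:des}}

Put
\begin{equation}
G_t=G_0+\frac1d\sum_{i\le t}F_{\sigma,U_i},\qquad \beta=\frac\gamma{8d},\qquad z=\frac{\beta k}4 .
\end{equation}
Since $k\le d$, we have $F_\sigma\succeq G_k/2$. Let $\mathcal B$ be the event $\lambda_{\min}(G_k)<z$. We show that $\Pr[\mathcal B]<e^{-\kappa k/10}$. This suffices, because $k\ge d/n$ implies $\kappa k/10\ge d/600$.

Suppose otherwise, and draw $(U_1,\dots,U_k)$ from $\nu^{\otimes k}$ conditioned on $\mathcal B$. All probabilities below refer to this law. Let $\mu_t$ be the conditional law of $U_t$ given its predecessors. The chain rule gives
\begin{equation}
\sum_t\E D(\mu_t\|\nu)=\ln\frac1{\nu^{\otimes k}(\mathcal B)}\le\frac{\kappa k}{10}.
\end{equation}
Call step $t$ \emph{good} if $D(\mu_t\|\nu)\le\kappa$. Whether a step is good is determined by the earlier steps. The expected number of other steps is at most $k/10$. Hence, with probability at least $4/5$, at least $k/2$ steps are good.

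Start a barrier at $\ell_0=-z$, raise it by $\beta$ at each good step, and leave it unchanged otherwise. Define
\begin{equation}
R_t=(G_t-\ell_t)^{-1},\qquad \Psi_t=\frac{\tr R_t}{20d^2}+\frac{\tr R_t^3}{d^{12/5}},
\end{equation}
and stop the process the first time that $\Psi_t>1$. By Lemma~\ref{lem:mub}, $\tr R_0\le2d^2$ and $\tr R_0^3\le2d^2/z^2$. Since $z\ge\gamma/(32n)$, we get $\Psi_0\le1/5$ for large $n$.

We claim that $R_t$ stays positive definite and that the stopped $\Psi_t$ is a supermartingale. Suppose that $R=R_{t-1}\succ0$ and $\Psi_{t-1}\le1$, so that $R$ is admissible. Let $R'=(R^{-1}+F_{\sigma,U_t}/d)^{-1}\preceq R$. If step $t$ is not good, then $R_t=R'$ and $\Psi_t\le\Psi_{t-1}$.

Suppose step $t$ is good. We have
\begin{equation}
\tr R^3-\tr R'^3=\tr\Big[(R-R')\Big(\tfrac34R^2+(R'+\tfrac12R)^2\Big)\Big]\ge\tfrac34\tr[(R-R')R^2].
\end{equation}
With Lemma~\ref{lem:step}, this shows that, conditionally on the past,
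\begin{equation}\label{eq:drop}
\E\tr R'^p\le\tr R^p-\frac{3\gamma}{4d}\tr R^{p+1}\qquad(p=1,3).
\end{equation}
Next, $\beta\|R'\|_\infty\le1/10$, so $R_t=(R'^{-1}-\beta)^{-1}$ is positive definite. For $0\le x\le1/10$ and $p=1,3$ one has $(1-x)^{-p}\le1+4x$. Therefore
\begin{equation}\label{eq:rise}
\tr R_t^p\le\tr R'^p+4\beta\tr R'^{p+1}\le\tr R'^p+\frac{\gamma}{2d}\tr R^{p+1}.
\end{equation}
Equations~\eqref{eq:drop} and \eqref{eq:rise} prove the claim.

A nonnegative supermartingale that starts at or below $1/5$ exceeds $1$ with probability at most $1/5$. So, with probability at least $3/5$, the process never stops and has at least $k/2$ good steps. On that event $G_k\succ\ell_k\ge-z+\beta k/2=z$. This contradicts the conditioning on $\mathcal B$. \qed

\section{Proof of Lemma \ref{lem:aff}}\label{ap:aff}

Let $\delta=|A|/d$ and $K=2^j$, and choose $x,w_1,\dots,w_j$ independently and uniformly in $\mathbb F_2^n$. By $j$ applications of the Cauchy--Schwarz inequality, all points $x+\sum_{i\in I}w_i$, for $I\subset\{1,\dots,j\}$, lie in $A$ with probability at least $\delta^K$. The vectors $w_i$ are linearly dependent with probability less than $K/d$. Hence $A$ contains an affine subspace of size $K$ whenever $\delta^K\ge K/d$.

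In particular, suppose $0<u\le\sqrt d$ and $\delta^u\ge d^{-1/2}$. Then $A$ contains an affine subspace of size at least $u/2$. To see this, take $K$ to be the largest power of two not exceeding $u$, or take a single point if $u<1$.

For (i), take $u=n/[2\log_2(1/\alpha)]$.

For (ii) with $s>n\sqrt d/4$, take $u=nd/(4s)$ and use $\delta=1-s/d\ge4^{-s/d}$.

For (ii) with $s\le n\sqrt d/4$, let $l\ge0$ be the least integer with $2^l\ge2s/n$. Then $l\le n/2$. Fix the first $l$ coordinates to a pattern that is least frequent in the complement of $A$. The resulting affine space has dimension $n-l$ and contains at most $n/2\le n-l$ points outside $A$. These points lie in an affine hyperplane of that space. The parallel hyperplane is contained in $A$ and has $d/2^{l+1}\ge\min\{d/2,\,nd/(8s)\}$ elements. \qed

\end{document}
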